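\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\T{{\mathcal T}}
\def\Lip{{\rm Lip}}
\def\ep{\varepsilon}

\begin{document}

\title[One almost optimal coupling]{ONE ALMOST OPTIMAL COUPLING FOR ALL \\
YOUNG FUNCTIONS OF A NORM, \\ WHEN A MARGINAL IS LOG-CONCAVE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A log-concave probability measure on a separable Banach space can be coupled with any other
probability measure so that the coupling is optimal, up to a dilation by an absolute constant,
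for all Young functions of the norm at once. This covers all Kantorovich distances $W_p$,
$1 \leq p \leq \infty$. The proof combines energy bounds with a dimension-free Lipschitz
truncation of Sobolev functions.
\end{abstract}

\maketitle

\section{{\bf Introduction}}

\noindent
Given Borel probability measures $\mu$ and $\nu$ on a separable Banach space $(E,\|\cdot\|)$,
write $\Pi(\mu,\nu)$ for the set of their couplings, or plans. A Borel function
$L:E \to [0,\infty]$ defines the transport cost
$$
\T_L(\mu,\nu) = \inf_{\pi \in \Pi(\mu,\nu)} \int L(x-y)\,d\pi(x,y).
$$
By a Young function we mean a convex, lower semi-continuous function
$\Psi:[0,\infty) \to [0,\infty]$ with $\Psi(0)=0$. When $L(x) = \Psi(\|x\|)$, we write
$\T_\Psi$ for $\T_L$. The powers $\Psi(s) = s^p$ give the Kantorovich distances
$W_p = \T_\Psi^{1/p}$, and the Young functions with values in $\{0,\infty\}$ describe $W_\infty$.

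Much of what is known about these quantities on the real line rests on the fact that the
optimal plan does not depend on the cost.

\begin{theorem}[\cite{CSS}, \cite{Ma}]
Let $\mu,\nu$ be probability measures on $\R$ with distribution functions $F,G$, and let $U$ be
uniform on $(0,1)$. The law of $(F^{-1}(U),G^{-1}(U))$ attains $\T_L(\mu,\nu)$ for every convex
function $L:\R \to [0,\infty)$.
\end{theorem}

In higher dimensions the optimal plan changes with the cost, and the usual estimates treat one
cost at a time. This is the case for the energy bound
$W_p(\mu,\nu) \leq p\,\|\nu-\mu\|_{H^{-1,p}(\mu)}$ of Ledoux \cite{Le} (see Peyre \cite{Pe} for
$p=2$), and for its extension by Bobkov and G\"otze \cite{BG} to convex costs under a two-sided
$\Delta_2$-condition. Such results bound a whole family of costs, but they do not compare the
costs of any one plan with all the optimal values. For random points this is a familiar
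difficulty. The wish to realize the bounds of Ajtai, Koml\'os and Tusn\'ady \cite{AKT} and of
Leighton and Shor \cite{LS} by the same matching is one source of Talagrand's ultimate matching
conjecture \cite{Ta}. Recently, Goldman, Koch and Trevisan \cite{GKT} showed that, for uniform
samples on a torus of dimension at least three, all moments of the displacement in an optimal
matching have the right order up to logarithmic factors.

We prove that, for functions of a given norm, Theorem 1.1 remains true up to an absolute constant
in every dimension, provided that one of the two measures is log-concave. Recall that a measure
on $\R^n$ is log-concave if it has a log-concave density on some affine subspace. A measure on $E$
is log-concave if so are its images under all continuous linear maps into $\R^n$, $n \geq 1$.
Examples are the uniform distributions on convex bodies and all Gaussian measures, including
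the Wiener measure on $C[0,1]$.

\begin{theorem}
Let $\mu$ be a log-concave probability measure on a separable Banach space $E$, and let $\nu$ be
any probability measure on $E$. There exists $\pi \in \Pi(\mu,\nu)$ such that, for every Young
function $\Psi$,
\begin{equation}
\int \Psi\Big(\frac{\|x-y\|}{C}\Big)\,d\pi(x,y) \, \leq \, \T_\Psi(\mu,\nu).
\end{equation}
Here $C$ is an absolute constant. One may take $C = 6000$.
\end{theorem}

In particular, there is one pair $(X,Y)$ with marginals $\mu$ and $\nu$ such that
\begin{equation}
W_p(\mu,\nu) \leq \big(\E\,\|X-Y\|^p\big)^{1/p} \leq C\,W_p(\mu,\nu)
\quad \text{for all } 1 \leq p \leq \infty.
\end{equation}
No $\Delta_2$-condition is imposed, and the constant does not deteriorate at $p=1$ or $p=\infty$.
We have not tried to optimize it. The statement fails for general $\mu$, it fails for concave
powers, and the plan has to depend on the norm (Section 9).

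On $\R^n$, the norm may be replaced by a non-homogeneous cost. Let $L:\R^n \to [0,\infty)$ be
even, convex, positive outside the origin, and such that
\begin{equation}
s^{p_-} L(x) \leq L(sx) \leq s^{p_+} L(x), \qquad s \geq 1, \ x \in \R^n,
\end{equation}
for some $1 < p_- \leq p_+ < \infty$. All even costs in Theorem 1.3 of \cite{BG} are of this kind,
by Propositions 7.1--7.2 of that paper.

\begin{theorem}
Let $L$ be an even convex function as in $(1.3)$. For any log-concave probability measure $\mu$
and any probability measure $\nu$ on $\R^n$, there exists $\pi \in \Pi(\mu,\nu)$ such that, for
every Young function $\Psi$,
\begin{equation}
\int \Psi\Big(\frac{L(x-y)}{C}\Big)\,d\pi(x,y) \, \leq \, \T_{\Psi \circ L}(\mu,\nu),
\end{equation}
where $C$ depends only on $p_-$ and $p_+$.
\end{theorem}

By (1.2), the distances from a log-concave measure behave like the moments of one random variable.
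As a result, they can be interpolated, and each of them can be recovered from Lipschitz test
functions, as in the Kantorovich--Rubinstein theorem. Put
$$
D(r) = \sup_f \Big[\int f_r\,d\nu - \int f\,d\mu\Big], \qquad
f_r(y) = \inf_{\|x-y\| \leq r} f(x),
$$
with the supremum taken over all bounded $f$ with $\|f\|_\Lip \leq 1$.

\begin{corollary}
Let $\mu$, $\nu$ and $C$ be as in Theorem $1.2$, and write $W_p = W_p(\mu,\nu)$.

$a)$ If $1 \leq p_0 < p_1 \leq \infty$, $0<\theta<1$ and
$\frac1p = \frac{1-\theta}{p_0} + \frac{\theta}{p_1}$, then
$W_p \leq C\,W_{p_0}^{1-\theta}\,W_{p_1}^\theta$.

$b)$ If $W_p \leq \sigma p$ for all $p \geq 1$ with some $\sigma>0$, then some coupling satisfies
$\E\, e^{\|X-Y\|/(2eC\sigma)} \leq 2$.

$c)$ For $1<p<\infty$, we have $I_p \leq W_p \leq C I_p$, where
$I_p^p = p(p-1)\int_0^\infty r^{p-2} D(r)\,dr$.
\end{corollary}

The main analytic tool is the following bound. Here $\R^n$ carries an arbitrary norm,
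$\|\cdot\|_*$ is the dual norm, and $W^{1,1}(\mu)$ is the closure of the Lipschitz functions
in the norm $\int (|f| + \|\nabla f\|_*)\,d\mu$.

\begin{theorem}
Let $\mu$ be an absolutely continuous log-concave probability measure on $\R^n$. For any
$f \in W^{1,1}(\mu)$ and $0 \leq r < \lambda$, there is a function $g$ with
$\|g\|_\Lip \leq \lambda$ such that
\begin{equation}
\mu\{f \neq g\} \, \leq \, \frac{2}{\lambda - r}\int \big(\|\nabla f\|_* - r\big)_+\,d\mu.
\end{equation}
\end{theorem}

For the Lebesgue measure, with constants depending on $n$, such truncations are classically
obtained from the maximal function \cite{AF}. They are closely related to the description of the
$K$-functional of Sobolev spaces by DeVore and Scherer \cite{DS}. Dimension-free results were
proved by Ambrosio, Bru\`e and Trevisan \cite{ABT} under integrability of the gradient to a power
larger than one, and by Shaposhnikov \cite{Sh} for Gaussian measures and gradients in $L\log L$.
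We have not met the endpoint bound (1.5) in the literature. In the proof, $g$ is a best Lipschitz
approximation to $f$ in $L^1(\mu)$, and the dual problem is a transport problem. Two earlier ideas
are similar in spirit: matchings of violating pairs in Lipschitz testing \cite{CS}, and the
variational replacement of the Calder\'on--Zygmund decomposition in \cite{OSS}.

Sections 2--3 contain the background on majorization and on intermediate measures along optimal
plans. Theorem 1.5 is proved in Section 4. In Sections 5--7 it is combined with energy bounds
to treat two measures with comparable densities. Section 8 reduces an arbitrary target to this
case, and Section 9 discusses the hypotheses. The proofs of Theorems 1.2--1.3 and Corollary 1.4
are finished in Section 10.

\section{{\bf Majorization and the Transport Profile}}

\noindent
For an integrable random variable $\xi \geq 0$, let $\xi^\downarrow$ be its non-increasing
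rearrangement on $(0,1)$, extended by zero to $[1,\infty)$, and put
\begin{equation}
N_t(\xi) = \int_0^t \xi^\downarrow(u)\,du = \min_{r \geq 0}\,\big[tr + \E\,(\xi-r)_+\big],
\qquad t>0.
\end{equation}
Each $N_t$ is monotone, homogeneous and subadditive. We use the theorem of Hardy, Littlewood and
P\'olya in the following form; see \cite{BS}, Chapter 2, for background.

\begin{proposition}
For integrable $\xi,\eta \geq 0$, the following are equivalent:

$a)$ $N_t(\xi) \leq N_t(\eta)$ for all $t>0$;

$b)$ $\E\,(\xi-r)_+ \leq \E\,(\eta-r)_+$ for all $r \geq 0$;

$c)$ $\E\,\Psi(\xi) \leq \E\,\Psi(\eta)$ for all Young functions $\Psi$.
\end{proposition}

Until Section 10 we work in $\R^n$. The letter $L$ stands either for a norm or for a function as
in Theorem 1.3. Thus $L(x+y) \leq c\,(L(x)+L(y))$, where $c=1$ in the first case and
$c = 2^{p_+ - 1}$ in the second. Given a plan $\pi$, denote by $L_\pi$ the function $L(x-y)$,
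viewed as a random variable under $\pi$.

\begin{definition}
Let $\T_L(\mu,\nu)<\infty$. The transport profile of the pair $(\mu,\nu)$ is
$$
K_t(\mu,\nu) = \inf_{\pi \in \Pi(\mu,\nu)} N_t(L_\pi), \qquad t>0.
$$
A plan $\pi \in \Pi(\mu,\nu)$ is called $C$-universal if $N_t(L_\pi) \leq C K_t(\mu,\nu)$
for all $t>0$.
\end{definition}

This is the approximate majorization used for simultaneous optimization in \cite{GM}.
By Proposition 2.1, a $C$-universal plan satisfies (1.4), which is (1.1) when $L$ is a norm.
Plans with non-integrable $L_\pi$ may be ignored here, since a non-zero Young function grows
at least linearly.

If $\pi_0 \in \Pi(\mu,\rho)$ and $\pi_1 \in \Pi(\rho,\nu)$ are glued along $\rho$, the resulting
plan $\pi \in \Pi(\mu,\nu)$ satisfies
\begin{equation}
N_t(L_\pi) \leq c\,\big(N_t(L_{\pi_0}) + N_t(L_{\pi_1})\big), \qquad t>0.
\end{equation}
Together with $N_t(\xi) \leq \E\,\xi$, this gives
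\begin{equation}
K_t(\mu,\nu) \leq c\,\big(K_t(\mu,\rho) + K_t(\rho,\nu)\big), \qquad
K_t(\mu,\nu) \leq \T_L(\mu,\nu).
\end{equation}

Being an infimum of concave functions, $K_t$ is concave in $t$. It is also non-decreasing, tends
to zero as $t \to 0$, and is constant for $t \geq 1$. Hence, using (2.1) for the second equality,
\begin{equation}
K_t(\mu,\nu) = \int_0^t R(u)\,du = \inf_{r \geq 0}\,\big[tr + \T_{(L-r)_+}(\mu,\nu)\big],
\end{equation}
where $R \geq 0$ is non-increasing, right-continuous, and vanishes on $[1,\infty)$. If both
measures have compact support, then $R$ is bounded.

\section{{\bf Intermediate Measures along Optimal Plans}}

\noindent
Let us call a probability measure on $\R^n$ {\it regular} if it is log-concave, absolutely
continuous, and has compact support. The next statement is a form of McCann's displacement
convexity \cite{Mc}; for general convex costs see \cite{Ag}, \cite{CGH}. We include the proof,
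since we need costs that are neither smooth nor strictly convex. Write $x_s = (1-s)x + sy$.

\begin{proposition}
Let $\mu$ be regular, let $\alpha,\beta \leq b\mu$ be non-negative measures of equal mass, and let
$M:\R^n \to [0,\infty)$ be convex. Among the couplings of $\alpha$ and $\beta$ minimizing
$\int M(y-x)\,d\pi$, there is one whose image under $(x,y) \to x_s$ is at most $b\mu$ for every
$s \in [0,1]$.
\end{proposition}

\begin{proof}
We may take $b=1$. The function $M$ is a locally uniform limit of smooth, uniformly convex
functions. Since the support $\Omega$ of $\mu$ is compact, weak limits of the corresponding
optimal plans are optimal for $M$, and the bounds on the images pass to the limit. So assume
that $M$ is smooth and uniformly convex.

Let $\pi$ be optimal. By the Kantorovich duality \cite{Vi}, there is a continuous function $\psi$
on $\Omega$ such that, for $\pi$-almost all $(x,y)$, the maximum in
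$$
\varphi(x) = \max_{z \in \Omega}\, [\psi(z) - M(z-x)]
$$
is attained at $z=y$. The function $\varphi$ is locally semi-convex. Where it is differentiable,
the maximizer is unique and equals $T(x) = x + (\nabla M)^{-1}(\nabla\varphi(x))$. Thus $\pi$ is
induced by $T$. By Alexandrov's theorem, there is a Borel set $\Sigma$ of full Lebesgue measure
on which $\varphi$ is twice differentiable and $T$ is differentiable relative to $\Sigma$.

Let $x \in \Sigma$ and $H = D^2M(T(x)-x)$. The function $x' \to \varphi(x') + M(T(x)-x')$ has a
minimum at $x$, so that $H + D^2\varphi(x) \geq 0$. Hence $DT(x) = H^{-1}(H + D^2\varphi(x))$ has
real non-negative eigenvalues. Fix $0<s<1$ and put $T_s = (1-s)\,{\rm Id} + sT$. By the
arithmetic-geometric mean inequality, $\det DT_s \geq (\det DT)^s$ on $\Sigma$.

The map $T_s$ is injective on $\Sigma$. Indeed, suppose that $T_s(x) = T_s(x')$, and put
$u = T(x)-x$, $u' = T(x')-x'$. The definition of $\varphi$ gives
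\begin{align*}
M(u) + M(u') &\leq M(T(x')-x) + M(T(x)-x') \\
&= M(su + (1-s)u') + M((1-s)u + su').
\end{align*}
By strict convexity, $u=u'$, and then $x=x'$.

Let $w$ and $v$ be the densities of $\alpha$ and $\mu$. For a Borel set $B \subset \Sigma$, the
area formula (\cite{AGS}, Section 5.5) yields
$$
\alpha(B) \leq \beta(T(B)) \leq \mu(T(B)) \leq \int_B v(T)\det DT\,dx.
$$
So $w \leq v(T)\det DT$ almost everywhere. Since also $w \leq v$, and $v$ is log-concave,
$$
w \leq v^{1-s}\,\big(v(T)\det DT\big)^s \leq v(T_s)\det DT_s \quad \text{a.e.}
$$
Given a Borel set $A$, integrate this over $B = \Sigma \cap T_s^{-1}(A)$. The area formula for
the injective map $T_s$ gives $\alpha(B) \leq \mu(T_s(B)) \leq \mu(A)$.
\end{proof}

Let $\pi$ be such a plan, and let $h$ be Lipschitz. By the theorems of Rademacher and Fubini, for
$\pi$-almost all $(x,y)$ the function $h$ is differentiable at $x_s$ for almost all $s$. Therefore,
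for any norm,
\begin{equation}
h(y) - h(x) \leq \|y-x\| \int_0^1 \|\nabla h(x_s)\|_*\,ds \qquad \pi\text{-a.e.}
\end{equation}
This leads to a reverse energy bound, of the type found by Loeper \cite{Lo} for $W_2$.

\begin{corollary}
Let $\mu$ be regular, and let $\rho \leq b\mu$ be a probability measure. For any norm, any
Lipschitz function $h$, and any $r \geq 0$,
\begin{equation}
\int h\,d(\rho-\mu) \, \leq \,
\|h\|_\Lip\,\T_{(\|\cdot\|-r)_+}(\mu,\rho) + br \int \|\nabla h\|_*\,d\mu.
\end{equation}
\end{corollary}

\begin{proof}
Necessarily $b \geq 1$. Apply Proposition 3.1 to $\mu$, $\rho$ and $M = (\|\cdot\|-r)_+$.
The right-hand side of (3.1) is at most
$\|h\|_\Lip\,(\|y-x\|-r)_+ + r\int_0^1 \|\nabla h(x_s)\|_*\,ds$. Now integrate over $\pi$.
\end{proof}

\section{{\bf Lipschitz Truncation}}

\begin{proof}[Proof of Theorem 1.5]
By homogeneity, let $\lambda=1$. Suppose first that $f$ is Lipschitz and that $\mu$ is regular,
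with support $\Omega$. Consider the functional
$$
(g,\sigma) \to \int (f-g)\,\sigma\,d\mu.
$$
Here $g$ runs over the 1-Lipschitz functions on $\Omega$ vanishing at a fixed point, and $\sigma$
runs over the measurable functions with $|\sigma| \leq 1$ and $\int \sigma\,d\mu = 0$. Both sets
are convex. The first is compact in $C(\Omega)$, and the second is weakly compact in $L^2(\mu)$.
The functional is affine and continuous in each variable. By the minimax theorem, it has a saddle
point $(g,\sigma)$, minimizing in $g$ and maximizing in $\sigma$.

Adding a constant to $g$ does not change the functional, so we may assume that $f-g$ has median
zero. Then some admissible function coincides with ${\rm sign}(f-g)$ on $\{f \neq g\}$, and the
maximality of $\sigma$ means that $\int (f-g)\,\sigma\,d\mu = \int |f-g|\,d\mu$. That is,
\begin{equation}
\sigma = {\rm sign}(f-g) \quad \mu\text{-a.e. on } \{f \neq g\}.
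\end{equation}
The measures $\alpha = \sigma_-\,\mu$ and $\beta = \sigma_+\,\mu$ are mutually singular, do not
exceed $\mu$, and have the same mass $m$. By (4.1), $\mu\{f \neq g\} \leq 2m$. Moreover,
$f \leq g$ holds $\alpha$-a.e., and $f \geq g$ holds $\beta$-a.e.

The minimality of $g$ means that it maximizes $\int g\,d(\beta-\alpha)$ among all 1-Lipschitz
functions. Let $\pi$ be the coupling of $\alpha$ and $\beta$ from Proposition 3.1, with
$M = \|\cdot\|$ and $b=1$. By the Kantorovich--Rubinstein theorem,
$\int (g(y)-g(x))\,d\pi = \int \|y-x\|\,d\pi$. Consequently,
$$
f(y) - f(x) \, \geq \, g(y) - g(x) \, = \, \|y-x\| \, > \, 0 \qquad \pi\text{-a.e.},
$$
where the last inequality holds because $\alpha$ and $\beta$ are mutually singular.
Dividing (3.1) by $\|y-x\|$, we get $\int_0^1 \|\nabla f(x_s)\|_*\,ds \geq 1$, and so
$$
1-r \leq \int_0^1 \big(\|\nabla f(x_s)\|_* - r\big)_+\,ds \qquad \pi\text{-a.e.}
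$$
All intermediate measures are at most $\mu$. Integration over $\pi$ therefore gives
$(1-r)\,m \leq \int (\|\nabla f\|_* - r)_+\,d\mu$. Extending $g$ to a 1-Lipschitz function on
$\R^n$, we obtain (1.5).

In the general case, let $\ep$ be the right-hand side of (1.5). We may assume that $\ep<1$.
Choose Lipschitz functions $f_k \to f$ in $W^{1,1}(\mu)$ and $\mu$-a.e. Apply the first step to
$f_k$ and to the normalized restriction of $\mu$ to the ball of radius $k$. This gives 1-Lipschitz
functions $g_k$ such that the sets $A_k = \{f_k = g_k\}$ satisfy
$\liminf_k \mu(A_k) \geq 1-\ep > 0$. If $B$ is large enough, then for all large $k$ the set $A_k$
contains a point $x$ with $\|x\| \leq B$ and $|f_k(x)| \leq B$. Hence, after passing to a
subsequence, $g_k$ converges pointwise to a 1-Lipschitz function $g$. We have $f=g$ almost
everywhere on $\limsup_k A_k$, and this set has measure at least $1-\ep$.
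\end{proof}

\begin{corollary}
Let $\mu$ be regular, $f$ Lipschitz, $r>0$, and $e = \int (\|\nabla f\|_*-r)_+\,d\mu$.
There is a function $g$ such that
$$
\|g\|_\Lip \leq 3r, \qquad \mu\{f \neq g\} \leq \frac{e}{r}, \qquad
\int \|\nabla f - \nabla g\|_*\,d\mu \leq 5e.
$$
\end{corollary}

\begin{proof}
Take $\lambda = 3r$ in Theorem 1.5. Almost everywhere on $\{f=g\}$ the two gradients coincide.
Elsewhere, $\|\nabla f - \nabla g\|_* \leq (\|\nabla f\|_*-r)_+ + 4r$.
\end{proof}

\section{{\bf Energy Bounds and Selection of a Plan}}

\noindent
Throughout Sections 5--7, $\mu$ is regular, and $\rho$ is a probability measure with
\begin{equation}
a\mu \leq \rho \leq b\mu, \qquad 0 < a \leq 1 \leq b.
\end{equation}
Owing to the lower bound, the infimum-convolution argument of \cite{Le} and \cite{BG} can be run
along the linear path from $\mu$ to $\rho$, and it needs no $\Delta_2$-condition. The Legendre
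transform of a convex function $M$ is denoted by $M^*$.

\begin{proposition}
Let $M:\R^n \to [0,\infty)$ be even and convex, with $M(0)=0$ and $M(x)/\|x\| \to \infty$ as
$\|x\| \to \infty$. Suppose that, for some number $J$ and all Lipschitz functions $f$,
\begin{equation}
\int f\,d(\rho-\mu) \leq a\int M^*(\nabla f)\,d\mu + J.
\end{equation}
Then $\T_M(\mu,\rho) \leq J$.
\end{proposition}

\begin{proof}
For a bounded Lipschitz $f$, put $u_0 = f$ and $u_s(x) = \inf_y\,[f(y) + sM((x-y)/s)]$.
This function is Lipschitz in $(x,s)$ and solves $\partial_s u_s = -M^*(\nabla u_s)$ almost
everywhere (\cite{BG}, Propositions 4.3 and 6.1). The measures $\rho_s = (1-s)\mu + s\rho$ are
absolutely continuous, and $\rho_s \geq a\mu$. Since $M^* \geq 0$, (5.2) gives
$$
\int u_1\,d\rho - \int f\,d\mu =
\int_0^1 \Big[\int u_s\,d(\rho-\mu) - \int M^*(\nabla u_s)\,d\rho_s\Big]\,ds \leq J.
$$
By the Kantorovich duality, the supremum of the left-hand side over $f$ is $\T_M(\mu,\rho)$.
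\end{proof}

A family of upper bounds that is {\it linear} in the cost is always realized by a single plan.
Let us call a Young function {\it elementary} if it is a finite sum
$$
\Psi(s) = \ep s^2 + \sum_i c_i\,(s-r_i)_+, \qquad \ep>0, \ \ c_i,r_i \geq 0.
$$

\begin{proposition}
Let $d \geq 0$ be continuous on $\R^n \times \R^n$, and let $m$ be a non-negative measure on a
bounded interval of $[0,\infty)$ with $\int s\,dm(s)<\infty$. Suppose that, for all elementary $\Psi$,
$$
\inf_{\pi \in \Pi(\mu,\rho)} \int \Psi(d)\,d\pi \leq \int \Psi\,dm.
$$
Then there is $\pi \in \Pi(\mu,\rho)$ such that $\int (d-r)_+\,d\pi \leq \int (s-r)_+\,dm(s)$
for all $r \geq 0$.
\end{proposition}

\begin{proof}
Letting $\ep \to 0$, we extend the hypothesis to $\ep=0$. The functionals
$$
F_r(\pi) = \int (d-r)_+\,d\pi - \int (s-r)_+\,dm(s)
$$
are affine and continuous on the weakly compact convex set $\Pi(\mu,\rho)$. By compactness, it is
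enough to make finitely many of them, $F_{r_1},\dots,F_{r_N}$, non-positive at the same time.
If this were impossible, their joint range would be a compact convex subset of $\R^N$ disjoint
from $(-\infty,0]^N$. Separation would give $c_i \geq 0$ with
$\inf_\pi \sum_i c_i F_{r_i}(\pi) > 0$, contrary to the hypothesis.
\end{proof}

\section{{\bf Comparable Measures: The Case of a Norm}}

\noindent
Let $L = \|\cdot\|$. Write $K(t) = K_t(\mu,\rho) = \int_0^t R(u)\,du$ as in (2.4).
Optimizing (3.2) over $r$, we find that, for $A,B>0$,
\begin{equation}
\|h\|_\Lip \leq A, \quad \int \|\nabla h\|_*\,d\mu \leq B \quad \Longrightarrow \quad
\int h\,d(\rho-\mu) \leq A\,K(bB/A).
\end{equation}
This involves one value of the profile, and thus one plan. We now split an arbitrary function into
pieces, each of which is estimated by its own plan. The levels are chosen as in the strong form
of the fundamental lemma of interpolation theory (Brudnyi and Krugljak \cite{BK}, Cwikel \cite{Cw}).

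\begin{proposition}
For any Lipschitz function $f$, with $G = \|\nabla f\|_*$ viewed as a random variable under $\mu$,
$$
\int f\,d(\rho-\mu) \leq 30\,b \int_0^1 G^\downarrow(u)\,R(u)\,du.
$$
\end{proposition}

\begin{proof}
The function $e(r) = \int (G-r)_+\,d\mu$ is continuous and non-increasing. We may assume that
$e(0)>0$, since otherwise $f$ is constant on the support of $\mu$. Put $r_0=0$ and, as long as
$e_k = e(r_k)$ is positive,
$$
r_{k+1} = \min\{r \geq 2r_k: \, e(r) \leq e_k/2\}.
$$
Since $r_1>0$ and $G$ is bounded, we reach $e_N=0$ after finitely many steps. By the continuity
of $e$, for each $k<N$,
\begin{equation}
r_{k+1} = 2r_k \quad \text{or} \quad e_{k+1} = e_k/2.
\end{equation}

We claim that, for all $s>0$,
\begin{equation}
\sum_{k=0}^{N-1} \min(s r_{k+1},e_k) \leq 4\,N_s(G).
\end{equation}
By (2.1), it suffices to bound the sum by $4(sr + e(r))$ for every $r \geq 0$. If $r \geq r_N$,
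the sum is at most $2sr_N \leq 2sr$. Otherwise $r_j \leq r < r_{j+1}$ for some $j<N$. The terms
with $k<j$ add up to at most $2sr_j \leq 2sr$, and those with $k>j$ to at most
$2e_{j+1} \leq 2e(r)$. By (6.2), the remaining term is at most $2sr$ or at most $2e(r)$.
This proves (6.3).

Let $g_0=0$, and for $1 \leq k \leq N$ let $g_k$ be given by Corollary 4.1 with $r=r_k$. Then
$\|g_k\|_\Lip \leq 3r_k$ and $\int \|\nabla f - \nabla g_k\|_*\,d\mu \leq 5e_k$ for all
$0 \leq k \leq N$. Also, $g_N = f$ almost everywhere for $\mu$, and hence for $\rho$.
The differences $h_k = g_{k+1}-g_k$ satisfy
$$
\|h_k\|_\Lip \leq \frac92\,r_{k+1}, \qquad \int \|\nabla h_k\|_*\,d\mu \leq \frac{15}{2}\,e_k.
$$
Apply (6.1) with $A = \frac{15}{2}\,b\,r_{k+1}$ and $B = \frac{15}{2}\,e_k$, and sum over $k$:
\begin{equation}
\int f\,d(\rho-\mu) \leq \frac{15}{2}\,b \sum_{k=0}^{N-1} r_{k+1}\,K(e_k/r_{k+1}).
\end{equation}
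Let $\kappa$ be the measure on $(0,1]$ with $\kappa((u,1]) = R(u)$. Then
$K(t) = \int \min(s,t)\,d\kappa(s)$. By (6.3), the sum in (6.4) equals
$$
\int \sum_{k=0}^{N-1} \min(s r_{k+1},e_k)\,d\kappa(s) \, \leq \, 4\int N_s(G)\,d\kappa(s)
\, = \, 4\int_0^1 G^\downarrow(u)\,R(u)\,du. \qedhere
$$
\end{proof}

\begin{proposition}
If $L$ is a norm, then under $(5.1)$ the set $\Pi(\mu,\rho)$ contains a $(30\,b/a)$-universal plan.
\end{proposition}

\begin{proof}
Put $S = (30\,b/a)\,R$. For an elementary $\Psi$, let $M = \Psi(\|\cdot\|)$. Then
$M^* = \Psi^*(\|\cdot\|_*)$, where $\Psi^*(v) = \sup_{s \geq 0}\,[sv - \Psi(s)]$.
Proposition 6.1 and Young's inequality give
$$
\int f\,d(\rho-\mu) \leq a\int_0^1 G^\downarrow S\,du \leq
a\int M^*(\nabla f)\,d\mu + \int_0^1 \Psi(S)\,du.
$$
By Proposition 5.1, $\T_\Psi(\mu,\rho) \leq \int_0^1 \Psi(S)\,du$. Apply Proposition 5.2 with
$d = \|x-y\|$, taking for $m$ the law of $S$ on $(0,1)$. By Proposition 2.1, the resulting plan
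satisfies $N_t(L_\pi) \leq N_t(S) = (30\,b/a)\,K(t)$ for all $t>0$.
\end{proof}

\section{{\bf Comparable Measures under the Two-Sided $\Delta_2$-Condition}}

\noindent
Since the constants in Section 4 do not depend on the norm, a different norm may be used at each
level of the truncation.

\begin{proposition}
If $L$ is as in Theorem $1.3$, then under $(5.1)$ the set $\Pi(\mu,\rho)$ contains a
$C_0$-universal plan, with $C_0$ depending only on $p_-$, $p_+$ and $b/a$.
\end{proposition}

\begin{proof}
Write $p = p_-$, $q = p_+$ and $p' = p/(p-1)$. For $k \in \Z$, let $\|\cdot\|_k$ be the norm with
unit ball $\{L \leq 2^k\}$, and let $H_k$ be its dual norm. By (1.3),
\begin{equation}
2^{1/q} H_k \leq H_{k+1} \leq 2^{1/p} H_k, \qquad
(\|z\|_k - 1)_+ \leq \big(2^{-k} L(z)\big)^{1/p}\,1_{\{L(z)>2^k\}}.
\end{equation}
Put $D_k = \T_{(\|\cdot\|_k-1)_+}(\mu,\rho)$, and let $m$ be the measure with mass $12 D_k$ at the
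point $2^{k+1}$, $k \in \Z$. Its support is bounded, since $D_k=0$ for large $k$.

Let $\Psi$ be a finite Young function. For $2^k<l$, convexity gives
$\Psi(2^{k+1}) \leq (2^k/l)\,\Psi(2l)$. Using $1-2^{-x} \geq x/2$ for $0 \leq x \leq 1$, we get
$$
\sum_{k:\,2^k<l} \Psi(2^{k+1})\,(2^{-k} l)^{1/p} \leq
\Psi(2l) \sum_{k:\,2^k<l} (2^k/l)^{1/p'} \leq 2p'\,\Psi(2l).
$$
Hence, by (7.1), for every $\pi' \in \Pi(\mu,\rho)$,
\begin{equation}
\int \Psi\,dm \leq 24\,p' \int \Psi(2L(x-y))\,d\pi' \leq \int \Psi(48\,p' L(x-y))\,d\pi'.
\end{equation}
In particular, $m$ has a finite first moment.

Now let $\Psi$ be elementary, $\Lambda = \Psi \circ L$, and $r_k = 2\Psi(2^k)$. Given a Lipschitz
function $f$, put $e_k = \int (H_k(\nabla f) - r_k)_+\,d\mu$. Let $g_k$ be given by Corollary 4.1
for the norm $\|\cdot\|_k$ and the level $r_k$. For $k \geq 0$ we have $r_k \geq 2^k r_0$ and
$H_k \leq 2^{k/p} H_0$. Thus $e_k=0$ and $g_k=f$ $\mu$-a.e. for large $k$. For $k<0$, the
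Lipschitz constant of $g_k$ in the norm $\|\cdot\|_0$ is at most
$3r_k\,2^{-k/p} \leq 3r_0\,2^{k/p'}$. Thus $\int g_k\,d(\rho-\mu) \to 0$ as $k \to -\infty$.

The function $h_k = g_{k+1}-g_k$ has Lipschitz constant at most $12\,\Psi(2^{k+1})$ in the norm
$\|\cdot\|_k$, and $\int H_k(\nabla h_k)\,d\mu \leq 5(e_k+e_{k+1})$. Apply (3.2) to $h_k$ with
this norm and $r=1$. Summation gives
\begin{equation}
\int f\,d(\rho-\mu) \leq \int \Psi\,dm + 10\,b \sum_k e_k.
\end{equation}
To bound the last sum, fix $\xi \in \R^n$, and let $j$ be the largest index with $H_j(\xi)>r_j$,
if there is one. Then $\Lambda^*(\xi) \geq H_j(\xi) - \Psi(2^j) \geq H_j(\xi)/2$, and by (7.1),
$$
\sum_k (H_k(\xi)-r_k)_+ \leq \sum_{k \leq j} H_k(\xi) \leq 2q\,H_j(\xi) \leq 4q\,\Lambda^*(\xi).
$$
Therefore $\sum_k e_k \leq 4q \int \Lambda^*(\nabla f)\,d\mu$.

Put $A = 40\,bq/a$ and $M(z) = \Lambda(z/A)$, so that
$M^*(\xi) = \Lambda^*(A\xi) \geq A\Lambda^*(\xi)$. Then (7.3) implies (5.2) with
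$J = \int \Psi\,dm$, and Proposition 5.1 gives $\T_M(\mu,\rho) \leq \int \Psi\,dm$.
Since $M \geq \Psi(A^{-q} L)$, Proposition 5.2 applies with $d = A^{-q} L(x-y)$. By (7.2) and
Proposition 2.1, the resulting plan is universal with constant $C_0 = 48\,p' A^q$.
\end{proof}

\section{{\bf Reduction to Comparable Measures}}

\noindent
We next move $\nu$ to a measure satisfying (5.1), by a plan that is cheap for all costs at once.
Log-concavity is not used here. Let $\mu,\nu$ be probability measures with compact support, and put
$$
\delta(r) = \min_{\pi \in \Pi(\mu,\nu)} \pi\{L(x-y)>r\}, \qquad r>0.
$$
The minimum is attained, because the set in braces is open.

\begin{proposition}
Suppose that $\delta(r) \to 1$ as $r \to 0$. There is a pair $(X,Y)$ such that $Y$ has law $\nu$,
the law of $X$ is at most $4\mu$, and
\begin{equation}
\E\,(L(X-Y)-r)_+ \leq 8\int_{r/2}^\infty \delta(s)\,ds, \qquad r \geq 0.
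\end{equation}
\end{proposition}

\begin{proof}
Let $r_0$ exceed the maximum of $L(x-y)$ over the product of the supports, and put
$r_k = 2^{-k} r_0$. By gluing, we construct random vectors $Y,X_0,X_1,\dots$ such that $Y$ has
law $\nu$, every $X_k$ has law $\mu$, and $\PP\{L(X_k-Y)>r_k\} = \delta(r_k)$. The point $Y$ will
examine the candidates $X_k$ in turn, and stop when the next one is too far away or lies in a
crowded region.

Define disjoint events $A_0,A_1,\dots$ by induction. Given $A_j$ for $j<k$, let $u_k$ be the
density with respect to $\mu$ of the measure $B \to \sum_{j<k} \PP(A_j \cap \{X_j \in B\})$.
In particular, $u_0=0$. Put
$$
A_k = \big\{L(X_{k+1}-Y)>r_{k+1} \ \text{ or } \ u_k(X_{k+1})>2\big\}
\setminus (A_0 \cup \dots \cup A_{k-1}).
$$
The union $A_0 \cup \dots \cup A_k$ has probability at least $\delta(r_{k+1})$, which tends to one.
So we may define $X = X_k$ on $A_k$. On this event $L(X-Y) \leq r_k$, and $u_{k-1}(X) \leq 2$ if
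$k \geq 1$.

It follows that, $\mu$-almost everywhere, $0 \leq u_{k+1}-u_k \leq 1$, and that this increment
vanishes where $u_{k-1}>2$. If $j$ is the first index with $u_j(x)>2$, then $u_j(x) \leq 3$,
$u_{j+1}(x) \leq 4$, and the sequence is constant from then on. Thus the density $\lim_k u_k$
of $X$ does not exceed 4.

Let $a_k = \PP(A_0 \cup \dots \cup A_{k-1}) = \int u_k\,d\mu$. By Markov's inequality,
$\mu\{u_k>2\} \leq a_k/2$, and therefore $a_{k+1} \leq \frac32\,a_k + \delta(r_{k+1})$.
Since $a_0=0$,
$$
\PP\{L(X-Y)>r_k\} \leq a_k \leq \sum_{i \geq 0} (3/2)^i\,\delta(2^i r_k).
$$
Given $0<s<r_0$, choose $k$ with $r_k \leq s < 2r_k$. We obtain
$$
\PP\{L(X-Y)>s\} \leq \sum_{i \geq 0} (3/2)^i\,\delta(2^{i-1} s),
$$
which trivially holds for $s \geq r_0$ as well. Integrating over $s>r$ and using
$\sum_{i \geq 0} (3/2)^i\,2^{1-i} = 8$, we get (8.1).
\end{proof}

\begin{proposition}
Let $\mu$ be regular, and let $\nu$ have finite support. There exist a probability measure $\rho$
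and a plan $\pi_1 \in \Pi(\rho,\nu)$ such that
$$
\frac14\,\mu \leq \rho \leq \frac{17}{4}\,\mu, \qquad
N_t(L_{\pi_1}) \leq 10\,K_t(\mu,\nu) \quad \text{for all } t>0.
$$
\end{proposition}

\begin{proof}
Since $\mu$ has no atoms, $\delta(r) \to 1$ as $r \to 0$. Let $\pi'$ be the law of the pair from
Proposition 8.1. Exchanging the roles of $\mu$ and $\nu$, we also get a law $\pi''$ satisfying
(8.1), whose marginals are $\mu$ and $w\nu$ with $0 \leq w \leq 4$. Define
$$
d\pi_1(x,y) = \frac14\,d\pi''(x,y) + \Big(1 - \frac{w(y)}{4}\Big)\,d\pi'(x,y).
$$
The second marginal of $\pi_1$ is $\nu$, and the first marginal $\rho$ lies between $\frac14\,\mu$
and $\frac14\,\mu + 4\mu$. For every $\pi \in \Pi(\mu,\nu)$ we have
$\delta(s) \leq \pi\{L(x-y)>s\}$, so that
$$
\int (L(x-y)-r)_+\,d\pi_1 \leq 10\int_{r/2}^\infty \delta(s)\,ds \leq
\int (10\,L(x-y)-r)_+\,d\pi.
$$
By Proposition 2.1, $N_t(L_{\pi_1}) \leq 10\,N_t(L_\pi)$. Now take the infimum over $\pi$.
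\end{proof}

\section{{\bf The Role of the Hypotheses}}

\begin{example}[Some condition on $\mu$ is needed]
On a circle of length one in the Euclidean plane, take points $z_0,\dots,z_N$ with arc coordinates
$j(1-\ep)/N$, $0 \leq j \leq N$, where $\ep = N^{-1/2}$. Let $\mu$ be uniform on
$z_0,\dots,z_{N-1}$, and let $\nu$ be uniform on $z_1,\dots,z_N$. Shifting all points gives
$W_\infty \leq 1/N$, while moving only $z_0$ to $z_N$ gives $W_1 \leq \ep/N$. Fix $C$. For large $N$,
a coupling with $|X-Y| \leq C/N$ does not cross the gap between $z_N$ and $z_0$. The mean arc
coordinates differ by $(1-\ep)/N$, so $\E\,|X-Y| \geq (1-\ep)/(2N)$. Thus no coupling satisfies
(1.2) for both $p=1$ and $p=\infty$.
\end{example}

\begin{example}[Concave powers cannot be included]
Let $\mu$ and $\nu$ be uniform on $[0,1]$ and $[\ep,1+\ep]$, and let $0<p<1$. Then
$W_\infty = \ep$. The optimal cost for $|x-y|^p$ is at most $\ep$, as one may move only $[0,\ep]$.
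However, if $|X-Y| \leq C\ep$, then
$\E\,|X-Y|^p \geq (C\ep)^{p-1}\,\E\,|X-Y| \geq C^{p-1}\ep^p$, which is of larger order as $\ep \to 0$.
\end{example}

\begin{example}[The plan depends on the norm]
Let $\mu$ be uniform on the unit square, and let $\nu$ be uniform on its diagonal. For each of the
norms $|x_1| + \ep|x_2|$ and $\ep|x_1| + |x_2|$ we have $W_1 \leq \ep$. A coupling satisfying (1.2)
for both norms would have $\E\,(|X_1-Y_1| + |X_2-Y_2|) \leq 2C\ep$. This is impossible for small
$\ep$, since $\mu \neq \nu$.
\end{example}

\section{{\bf Proof of Theorems 1.2--1.3 and Corollary 1.4}}

\begin{proof}[Proof of Theorem 1.2 in $\R^n$ and of Theorem 1.3]
If $\T_L(\mu,\nu) = \infty$, the right-hand side of (1.4) is infinite for all $\Psi \neq 0$, and
any plan will do. So let $\T_L(\mu,\nu)<\infty$. We have to find a $C$-universal plan.

Suppose first that $\mu$ is regular and $\nu$ has finite support. Take $\rho$ and $\pi_1$ from
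Proposition 8.2. Then (5.1) holds with $b/a = 17$, and by (2.3),
$K_t(\mu,\rho) \leq 11c\,K_t(\mu,\nu)$. Proposition 6.2 or Proposition 7.1 provides a
$C_0$-universal plan $\pi_0 \in \Pi(\mu,\rho)$. By (2.2), the gluing of $\pi_0$ and $\pi_1$ is
$C_1$-universal for $(\mu,\nu)$, with
$$
C_1 = c\,(11c\,C_0 + 10).
$$
For a norm we have $c=1$ and $C_0 = 510$, so that $C_1 = 5620$.

In the general case, let $\mu_k$ be the convolution of $\mu$ with the centered Gaussian measure of
covariance $k^{-2}\,{\rm Id}$, conditioned on the ball of radius $k$. These measures are regular
and converge weakly to $\mu$. Their moments of each order are bounded, since $\mu$ is log-concave.
As $L$ has polynomial growth, $\T_L(\mu_k,\mu) \to 0$.

Also $\int L\,d\mu < \infty$, and hence $\int L\,d\nu<\infty$. Take a dense sequence
$y_1=0,y_2,\dots$ in $\R^n$. Let $\nu_k$ be the image of $\nu$ under the map sending $y$ to the
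first of the points $y_1,\dots,y_k$ that minimizes $L(y-y_i)$. By dominated convergence,
$\T_L(\nu_k,\nu) \to 0$. Applying (2.3) twice, we get
$$
\limsup_{k \to \infty} K_t(\mu_k,\nu_k) \leq c^2 K_t(\mu,\nu), \qquad t>0.
$$
Let $\pi_k \in \Pi(\mu_k,\nu_k)$ be $C_1$-universal. A subsequence converges weakly to some
$\pi \in \Pi(\mu,\nu)$. Along it, the laws of $L_{\pi_k}$ converge to the law of $L_\pi$, so the
non-increasing rearrangements converge almost everywhere. By Fatou's lemma,
$N_t(L_\pi) \leq c^2 C_1 K_t(\mu,\nu)$ for all $t>0$. Thus $\pi$ is universal with constant
$c^2 C_1$. This constant equals 5620 for a norm, and it depends only on $p_-$ and $p_+$ in the
setting of Theorem 1.3.
\end{proof}

\begin{proof}[Proof of Theorem 1.2 in general]
Choose continuous linear functionals $l_1,l_2,\dots$ on $E$ with $\|x\| = \sup_i |l_i(x)|$.
The maps $P_n = (l_1,\dots,l_n)$ are contractions from $E$ into $\R^n$ with the maximum norm
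$\|\cdot\|_\infty$. The image of $\mu$ under $P_n$ is log-concave. Apply the finite-dimensional
theorem to the images of $\mu$ and $\nu$. Using the conditional distributions of $\mu$ and $\nu$
given $P_n$, lift the resulting plan to $\pi_n \in \Pi(\mu,\nu)$. For all $k \leq n$ and all Young
functions $\Psi$,
$$
\int \Psi\big(\|P_k(x-y)\|_\infty/C\big)\,d\pi_n \leq
\int \Psi\big(\|P_n(x-y)\|_\infty/C\big)\,d\pi_n \leq \T_\Psi(\mu,\nu).
$$
The set $\Pi(\mu,\nu)$ is weakly compact, so a subsequence of $\pi_n$ converges to a plan $\pi$,
which does not depend on $\Psi$. By lower semi-continuity, the bound on the first integral holds
for $\pi$ and every $k$. Since $\Psi$ is non-decreasing and left-continuous, monotone convergence
as $k \to \infty$ gives (1.1).
\end{proof}

\begin{proof}[Proof of Corollary 1.4]
Let $(X,Y)$ have the law $\pi$ from Theorem 1.2. Part $a)$ follows from (1.2) and H\"older's
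inequality. For $b)$, expand the exponential and use
$\E\,\|X-Y\|^k \leq (C\sigma k)^k \leq (eC\sigma)^k\,k!$.

For $c)$, consider the Kantorovich duality for the cost $(\|x-y\|-r)_+$. This cost is 1-Lipschitz
in $x$, so it suffices to use bounded 1-Lipschitz potentials $f$. For these,
$\inf_x\,[f(x) + (\|x-y\|-r)_+] = f_r(y)$. Thus $D(r) = \T_{(\|\cdot\|-r)_+}(\mu,\nu)$. By (1.1),
for any $\pi' \in \Pi(\mu,\nu)$,
$$
\E\,\big(\|X-Y\|/C - r\big)_+ \leq D(r) \leq \int (\|x-y\|-r)_+\,d\pi'.
$$
Integrate over $r$, using $s^p = p(p-1)\int_0^\infty (s-r)_+\,r^{p-2}\,dr$, and take the infimum
over $\pi'$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AF} E. Acerbi and N. Fusco. Semicontinuity problems in the calculus of variations.
Arch. Rational Mech. Anal. 86 (1984), 125--145.

\bibitem{Ag} M. Agueh. Existence of solutions to degenerate parabolic equations via the
Monge--Kantorovich theory. Adv. Differential Equations 10 (2005), 309--360.

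\bibitem{AKT} M. Ajtai, J. Koml\'os and G. Tusn\'ady. On optimal matchings.
Combinatorica 4 (1984), 259--264.

\bibitem{ABT} L. Ambrosio, E. Bru\`e and D. Trevisan. Lusin type approximation of Sobolev by
Lipschitz functions, in Gaussian and ${\rm RCD}(K,\infty)$ spaces. Adv. Math. 339 (2018), 426--452.

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. Gradient flows in metric spaces and in the
space of probability measures. 2nd ed., Birkh\"auser, 2008.

\bibitem{BS} C. Bennett and R. Sharpley. Interpolation of operators. Academic Press, 1988.

\bibitem{BG} S. G. Bobkov and F. G\"otze. Energy bounds for Kantorovich transport distances with
convex cost functions. arXiv:2512.18324 (2025).

\bibitem{BK} Yu. A. Brudnyi and N. Ya. Krugljak. Interpolation functors and interpolation spaces,
Vol. I. North-Holland, 1991.

\bibitem{CSS} S. Cambanis, G. Simons and W. Stout. Inequalities for $Ek(X,Y)$ when the marginals
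are fixed. Z. Wahrsch. Verw. Gebiete 36 (1976), 285--294.

\bibitem{CS} D. Chakrabarty and C. Seshadhri. Optimal bounds for monotonicity and Lipschitz testing
over hypercubes and hypergrids. Proc. 45th ACM STOC (2013), 419--428.

\bibitem{CGH} D. Cordero-Erausquin, W. Gangbo and C. Houdr\'e. Inequalities for generalized entropy
and optimal transportation. Contemp. Math. 353 (2004), 73--94.

\bibitem{Cw} M. Cwikel. $K$-divisibility of the $K$-functional and Calder\'on couples.
Ark. Mat. 22 (1984), 39--62.

\bibitem{DS} R. DeVore and K. Scherer. Interpolation of linear operators on Sobolev spaces.
Ann. of Math. 109 (1979), 583--599.

\bibitem{GM} A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for
concave profits or convex costs. Algorithmica 44 (2006), 301--323.

\bibitem{GKT} M. Goldman, L. Koch and D. Trevisan. Large-scale regularity theory for optimal
$p$-transport maps and application to concentration in the matching problem.
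arXiv:2611.25660 (2026).

\bibitem{Le} M. Ledoux. On optimal matching of Gaussian samples.
Zap. Nauchn. Sem. POMI 457 (2017), 226--264.

\bibitem{LS} T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to
the average case analysis of algorithms. Combinatorica 9 (1989), 161--187.

\bibitem{Lo} G. Loeper. Uniqueness of the solution to the Vlasov--Poisson system with bounded
density. J. Math. Pures Appl. 86 (2006), 68--79.

\bibitem{Ma} P. Major. On the invariance principle for sums of independent identically distributed
random variables. J. Multivariate Anal. 8 (1978), 487--517.

\bibitem{Mc} R. J. McCann. A convexity principle for interacting gases.
Adv. Math. 128 (1997), 153--179.

\bibitem{OSS} Y. Ouyang, D. Spector and C. B. Stockdale. A dimension-free weak-type $(1,1)$ bound
for the vector Riesz transform on $\R^n$. arXiv:2608.18068 (2026).

\bibitem{Pe} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization
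of Wasserstein distance. ESAIM Control Optim. Calc. Var. 24 (2018), 1489--1501.

\bibitem{Sh} A. Shaposhnikov. A note on Lusin-type approximation of Sobolev functions on Gaussian
spaces. J. Funct. Anal. 280 (2021).

\bibitem{Ta} M. Talagrand. Upper and lower bounds for stochastic processes: decomposition theorems.
2nd ed., Springer, 2021.

\bibitem{Vi} C. Villani. Topics in optimal transportation. Amer. Math. Soc., 2003.

\end{thebibliography}

\end{document}
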